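# On small and accurate graph cuts for concave after modular functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jegelka, Lin and Bilmes turn a concave function of a weighted sum, such as $\sqrt{w(S)}$, into a graph cut by spending one auxiliary node per linear piece. For accuracy $\epsilon$, this can take $\Omega(\epsilon^{-1/2})$ nodes. We show that other graphs do exponentially better. For arbitrary nonnegative weights on $n$ elements, the square root, like every Bernstein function, is represented within a factor $1+\epsilon$ by a graph with $\mathrm{poly}(n,\log(1/\epsilon))$ edges. For weights within a polynomial ratio of each other, we also prove matching worst-case bounds. The square root takes $\min\{\log(1/\epsilon),2^n\}$ edges, up to factors polynomial in $n$. Strongly concave functions with $r\ge2$ bounded derivatives take $\epsilon^{-1/r}$ edges for additive error $\epsilon$, up to factors polynomial in $n$ and $\log(1/\epsilon)$. The lower bounds hold for all graphs with auxiliary nodes.

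## 1 Introduction

A submodular function that is represented by a graph can be added to any other such function, and the sum is minimized by one minimum cut. The price is the size of the graph. We study this price for functions $\psi(w(S))$, where $w$ is a nonnegative modular function and $\psi$ is concave.

The standard construction makes $\psi$ piecewise linear and writes it as a sum of truncations $\min\{w(S),\gamma\}$. For a curved $\psi$, the error then falls only quadratically with the number of pieces, however smooth $\psi$ is. We show that graph cuts do not share this limitation. With $L=\log(1/\epsilon)$, we obtain the following numbers of edges.

| Function | Weights | Error | Sufficient | Necessary in the worst case |
|---|---|---|---|---|
| Bernstein functions | arbitrary | relative | $(nL)^{O(1)}$ | as in the next row |
| square root | in $[1,R]$ | relative | $(nR)^{O(1)}\min\{L,2^n\}$ | $\Omega(\min\{L,2^n\}/n^3)$ |
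| strongly concave, $r$ bounded derivatives | in $[1,R]$, then normalized | additive | $(nRL)^{O(1)}\epsilon^{-1/r}$ | $\Omega(\epsilon^{-1/r}/\log(n/\epsilon))$ |

The lower bounds hold already for $R=2$. In the last row, $r\ge2$ is fixed, and the lower bound assumes small $\epsilon$ and $n\ge3\lceil L\rceil$. The case $r=2$ shows that the rate of the standard construction is essentially optimal without further smoothness.

Our graphs use truncations only for a coarse approximation. A small part of the curvature of $\psi$ is held back, and it forces a group of auxiliary nodes to evaluate a Boolean circuit. The circuit computes the remaining error and adds it to the cut.

These results concern size only. The polynomials in $n$ have high degree, and we claim no faster minimization algorithm. For arbitrary weights, we leave the optimal exponent of $L$ open.

### 1.1 Motivating application and the cost of breakpoints

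Jegelka, Lin and Bilmes [7] select training data using a bipartite graph $\mathcal H$ between samples $\mathcal V$ and types $\mathcal U$. With the types partitioned into blocks $\mathcal U_j$, their objectives include

$$\sum_j\psi_j\big(w(\mathcal N(S)\cap\mathcal U_j)\big)+m(\mathcal V\setminus S).\tag{1}$$

Here $\mathcal N(S)$ is the neighborhood of $S$, and $m\geq0$ is modular. Their main experiments use the square root.

With non-uniform weights, $w$ can take exponentially many values. The exact graph of [7, Lemma 5] has a node for each value, and [7, Section 4] falls back on piecewise linear approximation. Theorem 4 shows that exact graphs can indeed require exponential size. Corollary 1 shows that exponentially small error needs only polynomial size.

### 1.2 Background on graph representations

Not all submodular functions are representable [20], but sums of truncations are [7, 10, 15]. For unit weights, Benson, Kleinberg and Veldt [2, 16] find the fewest linear pieces that achieve a given accuracy. Building on Magnanti and Stratila [13], they show that the square root needs $\Omega(\epsilon^{-1/2}\log n)$ pieces if $\epsilon$ is not too small. They also raise the question of broader gadget classes [2, Section 2]. Zhu and Segarra [19] extend the piecewise linear method to weights. These constructions are the closest earlier work.

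Kenneth and Krauthgamer [8] bound a different quantity, the support size of the terms in a decomposition. Exact representations of terminal cuts have been bounded by rank arguments [9, 12], and our Theorem 4 uses a quantitative form of that idea.

We borrow several other ideas. Goldschlager, Shaw and Staples [5] simulate circuits by flows with geometrically scaled capacities. Separate nodes for a variable and its negation appear in roof duality [6]. Berkowitz [3] replaces negated inputs by monotone threshold functions on sets of a fixed size. Rates like ours are known for linear programs that approximate second-order cones [1] and for deep ReLU networks [18]. Those models allow coefficients of both signs, whereas cuts allow only attractive interactions.

### 1.3 Notation and preliminaries

The ground set $\mathcal V$ has $n\ge2$ elements. For $S\subseteq\mathcal V$ we write $x_i=[i\in S]$ and $\bar x_i=1-x_i$. Further, $z_+=\max\{z,0\}$, logarithms are binary, $0<\epsilon\le1/4$, and $L=\log(1/\epsilon)$.

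**Graphs.** Consider a directed graph with nonnegative capacities whose nodes are $\mathcal V$, terminals $s,t$, and auxiliary nodes $\mathcal A$. It *represents* $f$ if, for some constant $c$ and all $S$,

$$f(S)=c+\min_{A\subseteq\mathcal A}\operatorname{cut}(\{s\}\cup S\cup A).$$

The constant is harmless. The residual graph of a maximum flow has at most twice as many edges and represents $f-\min f$ with $c=0$.

Let $\operatorname{size}(f)$ be the fewest edges in a representation of $f$. We define $\operatorname{size}^+_\eta(f)$ as the least size of an $\tilde f$ with $|\tilde f-f|\le\eta$, and $\operatorname{size}^\times_\epsilon(f)$ as the least size of an $\tilde f$ with $f\le\tilde f\le(1+\epsilon)f$.

We describe graphs by costs on binary variables, where 1 denotes the source side. A linear term takes one edge, and so does $c\,y(1-y')$ for $c\ge0$. Hence $-c\,yy'$ takes two, and a quadratic function with nonpositive mixed coefficients has size $O(n^2)$. A constraint $y\le y'$ takes one edge of sufficiently large capacity. Size is subadditive under nonnegative combinations.

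**Lemma 1.** *If $g$ is nondecreasing, then $\operatorname{size}^+_\eta(\min\{g,\gamma\})\le\operatorname{size}^+_\eta(g)+2n+1$ for all $\gamma\in\mathbb R$ and $\eta\ge0$.*

*Proof.* Place an approximation $\tilde g$ on new variables $y_i$, which indicate a set $Y$. Add a variable $u$ with cost $u(\gamma-\tilde g(\mathcal V))$, and require $y_i\ge x_i$ and $y_i\ge u$. The minimum cost is $\min\{\gamma,\min_{Y\supseteq S}\tilde g(Y)\}$. The inner minimum is within $\eta$ of $g(S)$. □

**Circuits.** Our circuits consist of OR gates with two inputs. Wires may be negated at no cost. We use the following standard facts [14, 17].

- The sum of $n$ numbers of $b$ bits takes $O(n(b+\log n))$ gates and depth $O(\log n+\log b)$. After rounding its weights, we can therefore evaluate a modular function with values in $[0,1]$ to $b$ bits at this cost.
- The product of two $b$-bit numbers takes $O(b\log b\log\log b)$ gates and depth $O(\log b)$.

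A Taylor polynomial with balanced product trees then gives $e^x$ on $[0,1]$ to $b$ bits, with $b^{O(1)}$ gates and depth $O(\log^2b)$. A shift followed by $O(\log b)$ Newton steps [4] gives square roots, with $b\log^{O(1)}b$ gates and depth $O(\log^2b)$.

## 2 Representing circuits by graph cuts

We first show that a cut can evaluate any circuit, in exchange for a multiple of $-\binom{|S|}2$. Write $h_g(S)\in\{0,1\}$ for the value of an input or gate $g$.

**Lemma 2.** *Let a circuit on $x_1,\dots,x_n$ have $Z$ gates and depth $d$, and let $h=\sum_gc_gh_g$ with real coefficients. If $\kappa\ge2\cdot4^d\sum_g|c_g|$, then*
$$\operatorname{size}\Big(h-\kappa\tbinom{|S|}2\Big)=O(n^3+nZ).$$

*Proof.* Going backwards through the circuit, give each gate and each input the strength

$$\beta_g=\tfrac12|c_g|+2\sum_{\text{wires }g\to g'}\beta_{g'}.\tag{2}$$

At most $2^d$ paths lead from the inputs to any $g$, and each has length at most $d$. Unrolling (2) shows that the total strength of the inputs is $\beta\le\frac12 4^d\sum_g|c_g|\le\kappa/4$.

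We build a separate subgraph for each $k\in\{0,\dots,n\}$. Put $z=|S|-k$. The subgraph has two variables $(y_g,y_g')$ for each input or gate $g$. Their *intended* values are $(0,0)$ if $z<0$, $(h_g,1-h_g)$ if $z=0$, and $(1,1)$ if $z>0$. In an arbitrary assignment, let $\Delta_g\in\{0,1,2\}$ count the variables of this pair that differ from their intended values.

**Inputs.** Input $i$ has the cost
$$-\beta_i\big[y_i(2z+2x_i-1)+y_i'(2z-2x_i+1)\big].$$
All mixed coefficients are nonpositive, so this takes $O(n)$ edges. Each expression in parentheses is an odd integer, and it is positive exactly when its variable is intended to be 1. The intended cost is therefore $-\beta_i([z=0]+4z_+)$, and every assignment exceeds it by at least $\beta_i\Delta_i$.

**Gates.** Let $g$ have predecessors $g_1,g_2$. Denote their pairs by $(u,u')$ and $(v,v')$, swapping the two entries if the wire is negated. We require $y_g\ge u,v$ and $y_g'\le u',v'$, and add the cost
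$$\beta_g\big[y_g+(1-y_g')+u'(1-v)+v'(1-u)\big].$$
This takes $O(1)$ edges. Under the constraints, the bracket equals

$$2-(u+u'-1)(v+v'-1)+|y_g-(u\vee v)|+|y_g'-(u'\wedge v')|.\tag{3}$$

The intended assignment is feasible and makes both absolute values zero. Its cost is $\beta_g(1+[z=0])$. In any feasible assignment, the product in (3) differs from its intended value by at most $\Delta_{g_1}+\Delta_{g_2}$. By the triangle inequality, the absolute values sum to at least $\Delta_g-\Delta_{g_1}-\Delta_{g_2}$. The excess cost is thus at least $\beta_g(\Delta_g-2\Delta_{g_1}-2\Delta_{g_2})$.

**Outputs.** For every input or gate $g$, we add $\frac12c_g(y_g-y_g')$. The intended cost is $c_g(h_g-\frac12)[z=0]$, and the excess is at least $-\frac12|c_g|\Delta_g$.

By (2), these lower bounds on the excess sum to zero. Hence the intended assignment is optimal.

Now sum over $k$. Exactly one $k$ has $z=0$, and $\sum_kz_+=\binom{|S|}2+|S|$. Together, the subgraphs represent $h(S)-4\beta\binom{|S|}2-4\beta|S|$. It remains to add $4\beta|S|-(\kappa-4\beta)\binom{|S|}2$, which has size $O(n^2)$. □

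### 2.1 Real-valued corrections

The factor $4^d$ looks expensive. However, the $b$-th bit of a number has weight only $2^{-b}$, so later bits can afford deeper circuits.

Call $h:2^{\mathcal V}\to[-1,1]$ *$(d_0,Z)$-computable to $B$ bits* if the following holds for each $b=1,\dots,B$. Some circuit with at most $Z$ gates and depth at most $d_0+3b/8$ outputs, in two's complement, a multiple $h^{(b)}$ of $2^{-b-1}$ with $|h^{(b)}-h|\le2^{-b}$.

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $0<\kappa\le1$, $d_0\ge1$ and $B\ge2$. If $h$ is $(d_0,Z)$-computable to $B$ bits and $|h|\le(\kappa2^{-d_0})^C$, then*
$$\operatorname{size}^+_{2^{-B}}\Big(h-\kappa\tbinom{|S|}2\Big)=O\big((n^3+n(Z+B))\log B\big).$$

*Proof.* Let $b_0=\lfloor C(d_0+\log(1/\kappa))\rfloor$, so that $|h|\le2^{-b_0}$. If $B\le b_0$, we simply drop $h$. Otherwise, take $h^{(b_0)}=0$ and $b_{j+1}=\min\{B,\lceil5b_j/4\rceil\}$. Then $h^{(B)}$ is the sum of $O(\log B)$ differences $e_j=h^{(b_{j+1})}-h^{(b_j)}$.

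Since $|e_j|<2^{1-b_j}$, we can write $e_j$ in two's complement with bit weights of total absolute value at most $2^{2-b_j}$. Its circuit has $O(Z+B)$ gates and depth at most $d_0+\frac{15}{32}b_j+O(\log b_j)$. Lemma 2 therefore represents $e_j-\kappa_j\binom{|S|}2$ for some
$$\kappa_j\le4^{d_0}\,b_j^{O(1)}\,2^{-b_j/16}.$$
The $b_j$ are distinct integers, so $\sum_j\kappa_j=O(4^{d_0}2^{-b_0/20})$. This is at most $\kappa$ if $C$ is large enough. We add up these graphs and one for $-(\kappa-\sum_j\kappa_j)\binom{|S|}2$. □

## 3 Construction for arbitrary weights

A (normalized) *Bernstein function* is a finite-valued function on $[0,\infty)$ of the form
$$\psi(x)=ax+\int_{(0,\infty)}(1-e^{-\lambda x})\,d\nu(\lambda),$$
where $a\ge0$ and $\nu$ is a nonnegative measure. The square root has $d\nu=\lambda^{-3/2}d\lambda/(2\sqrt\pi)$. Other examples are $x^p$ for $0<p<1$, $\log(1+x)$, and $1-e^{-x}$.

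**Theorem 1.** *For every Bernstein function $\psi$ and all weights $w\ge0$,*
$$\operatorname{size}^\times_\epsilon\big(\psi(w(S))\big)\le(nL)^{O(1)}.$$
*The bound depends on neither $\psi$ nor $w$.*

Lemma 3 does not apply directly, because two light elements interact very weakly. We start with a function in which we can match each correction to the interactions available to it.

**Lemma 4.** *There is an absolute constant $c\ge2$ such that the following holds for $\delta=n^{-c}$. Let $0\le\rho_i\le\delta$, let $q_i=e^{\rho_i}-1$, and let*
$$G(S)=\prod_i(1+q_i\bar x_i)-1-\sum_iq_i\bar x_i.$$
*Then $G$ is nonincreasing, $0\le G\le\delta$, and $\operatorname{size}^+_\eta(-G)\le(n\log(1/\eta))^{O(1)}$ for $0<\eta\le1/4$.*

*Proof.* As a polynomial in the $\bar x_i$, the function $G$ has nonnegative coefficients. It is therefore nonnegative and nonincreasing. Moreover,
$$G(\emptyset)\le e^{\rho(\mathcal V)}-1-\rho(\mathcal V)\le(n\delta)^2\le\delta.$$

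Number the elements so that $q_1\ge\dots\ge q_n$. Grouping the monomials by their two largest indices gives
$$G=\sum_{i<j}q_iq_j(\bar x_i\bar x_j+h_{ij}),\qquad h_{ij}=\bar x_i\bar x_j\Big(\exp\Big(\sum_{l<i}\rho_l\bar x_l\Big)-1\Big).$$
The function $h_{ij}$ depends only on $\mathcal V_{ij}=\{1,\dots,i\}\cup\{j\}$. With $\kappa=n^{-2}$, we write

$$-G=\sum_{i<j}q_iq_j\Big[-h_{ij}-\kappa\tbinom{|S\cap\mathcal V_{ij}|}2\Big]+\sum_{i<j}q_iq_j\Big[\kappa\tbinom{|S\cap\mathcal V_{ij}|}2-\bar x_i\bar x_j\Big].\tag{4}$$

The second sum is quadratic. If $i'<j'$ both lie in $\mathcal V_{ij}$, then $i'\le i$ and $j'\le j$, so $q_iq_j\le q_{i'}q_{j'}$. The coefficient of $x_{i'}x_{j'}$ is thus at most $(\kappa\binom n2-1)q_{i'}q_{j'}\le0$. Hence this sum has size $O(n^2)$.

In the first sum, evaluating $h_{ij}$ to $b$ bits takes one summation and one exponential. This needs $(nb)^{O(1)}$ gates and depth $O(\log n+\log^2b)\le d_0+3b/8$, where $d_0=O(\log n)$ does not depend on $c$. Since $|h_{ij}|\le2n\delta$, Lemma 3 applies to every bracket once $c$ is large enough. We use it with $B=\lceil\log(1/\eta)\rceil$. The errors sum to at most $\eta$, because $\sum_iq_i\le2n\delta\le1$. □

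### 3.1 A single exponential

Next we remove the assumption that the weights are small.

**Lemma 5.** *For all $w\ge0$ and $0<\eta\le1/4$, we have $\operatorname{size}^+_\eta(1-e^{-w(S)})\le(n\log(1/\eta))^{O(1)}$.*

*Proof.* Take $\delta$ from Lemma 4, and write $w_i=\delta k_i+\rho_i$ with integers $k_i\ge0$ and $0\le\rho_i<\delta$. Put $N=k(S)$, $\theta=e^{-\delta}$ and $\mu=e^\delta-1$. With $q_i$ and $G$ as in Lemma 4,
$$e^{-w(S)}=e^{-\rho(\mathcal V)}\,\theta^N\Big(1+G+\sum_iq_i\bar x_i\Big).$$

Geometric series give two expansions of $\theta^N$:
$$\theta^N=(1-\theta)\sum_{l\ge0}\theta^l\,[N\le l]=(1-\theta)\sum_{l\ge0}\theta^l\,\mu(l-N)_+.$$
We use the first for the term with $G$, and the second for the other terms. Since $N$ is an integer and $0\le G\le\mu$,
$$\mu(l-N)_++[N\le l]\,G=\big(\mu(l-N)+G\big)_+.$$
Also, $\bar x_i(l-N)_+=(l-N-lx_i)_+$. Therefore

$$e^{-w(S)}=e^{-\rho(\mathcal V)}(1-\theta)\sum_{l\ge0}\theta^lP_l,\qquad P_l=\big(\mu(l-N)+G\big)_++\mu\sum_iq_i(l-N-lx_i)_+.\tag{5}$$

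Up to a constant, $-P_l$ equals
$$\min\{\mu N-G,\ \mu l\}+\mu\sum_iq_i\min\{N+lx_i,\ l\}.$$
The function $\mu N-G$ is nondecreasing. Lemmas 1 and 4 thus represent the first truncation within $\eta/2$, with $(n\log(1/\eta))^{O(1)}$ edges. The other truncations are represented exactly with $O(n^2)$ edges.

The coefficients of the $P_l$ in (5) sum to at most 1, and $0\le P_l\le2\mu(l+1)\le l+1$. The terms with $l\ge\ell$ therefore contribute at most $\theta^\ell(\ell+1/(1-\theta))$. This is at most $\eta/2$ for some $\ell=O(\delta^{-1}\log(1/(\delta\eta)))$. We keep only the first $\ell$ terms. □

### 3.2 Mixtures of exponentials

It remains to show that few exponentials suffice, whatever the range of the weights.

*Proof. (Theorem 1)* We may discard elements of weight zero and treat the modular term $a\,w(S)$ separately. Let $f_\lambda(S)=1-e^{-\lambda w(S)}$, and let $\xi$ be a small constant multiple of $\epsilon$. We write $f\approx g$ if $f=(1\pm O(\xi))g$ on every set.

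If $\lambda w_i\le\xi/n$ for all $i$ outside a set $H$, then

$$f_\lambda(S)\approx f_\lambda(S\cap H)+\lambda w(S\setminus H).\tag{6}$$

This follows from $e^{-v}(1-e^{-u}+v)\le1-e^{-u-v}\le1-e^{-u}+v$ for $u,v\ge0$.

**A space of low dimension.** We find functions $\hat f_\lambda\approx f_\lambda$ that all lie in one linear space of dimension $O(n\log^2(n/\xi))$. Call an integer $k$ *active* if $2^kw_i\in[\xi/(2n),1/\xi]$ for some $i$. There are $O(n\log(n/\xi))$ active integers. Let $2^k\le\lambda<2^{k+1}$.

If $k$ is not active, put $H=\{i:2^kw_i>1/\xi\}$. By (6), we can take $\hat f_\lambda(S)=[S\cap H\neq\emptyset]+\lambda w(S\setminus H)$. At most $n$ nonempty sets $H$ occur, so these functions span at most $2n$ dimensions.

If $k$ is active, put $y=2^kw(S)$ and $\tau=2-\lambda2^{-k}\in(0,1]$. Then $f_\lambda=1-e^{-2y}\sum_{j\ge0}(\tau y)^j/j!$. Define $\hat f_\lambda$ by ending the sum at $D=\lceil\log(1/\xi)\rceil$. The error is at most
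$$e^{-2y}\sum_{j>D}\frac{y^j}{j!}\le2^{-D-1}(1-e^{-2y})\le2^{-D}f_\lambda.$$
For fixed $k$, these $\hat f_\lambda$ lie in the span of $1$ and the functions $e^{-2y}y^j$ with $j\le D$. This proves the dimension bound.

**Few exponentials.** Since there are finitely many sets $S$, some finite nonnegative combination satisfies $\sum_\lambda c_\lambda f_\lambda\approx\int f_\lambda\,d\nu$. By Carathéodory's theorem for cones, $\sum_\lambda c_\lambda\hat f_\lambda=\sum_\lambda c_\lambda'\hat f_\lambda$ for coefficients $c_\lambda'\ge0$ of which $O(n\log^2(n/\xi))$ are nonzero. Hence $\int f_\lambda\,d\nu\approx\sum_\lambda c_\lambda'f_\lambda$.

**Relative error.** For each remaining $\lambda$, use (6) with $H=\{i:\lambda w_i>\xi/n\}$. If $|H|\le1$, the right side is modular. Otherwise, apply Lemma 5 on $H$ with $\eta=\xi^2/n$, and shift the result to be zero on the empty set. The error is then at most $2\eta$. On nonempty subsets of $H$ we have $f_\lambda\ge\xi/(2n)$, so the relative error is at most $4\xi$. Summing these graphs and rescaling proves the theorem. □

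**Corollary 1.** *If all $\psi_j$ are Bernstein functions, then the objective (1) is represented within a factor $1+\epsilon$ by a graph with $|\mathcal V|+|E(\mathcal H)|+(|\mathcal U|L)^{O(1)}$ edges.*

*Proof.* Attach the graph of Theorem 1 to each block, and add the modular term. As in [7], let each edge of $\mathcal H$ force a type to the source side whenever its sample is there. The cut then minimizes over supersets of $\mathcal N(S)$. This preserves the factor, because the $\psi_j$ are nondecreasing. □

## 4 Sharper constructions for special cases

If the weights are comparable, then all pairs interact strongly enough for a single application of Lemma 3.

**Lemma 6.** *Let $w_i\ge1$ for all $i$, and let $w(\mathcal V)\le W$. Let $\psi\in C^2[0,1]$ satisfy $|\psi|,|\psi'|\le1$ and $-1\le\psi''\le-\gamma<0$. Suppose that, for every $b$, a circuit with $Z(b)$ gates and depth at most $d_0+0.35b$ evaluates $\psi$ within $2^{-b}$ on the multiples of $2^{-b}$. Here $d_0\ge1$, and $Z$ is nondecreasing. Then, for $B\ge2$,*
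$$\operatorname{size}^+_{2^{-B}}\big(\psi(w(S)/W)\big)\le(2^{d_0}W/\gamma)^{O(1)}\,(Z(B+6)+B)\log^{O(1)}B.$$

*Proof.* We may assume that $\gamma$ is a power of two. The function $\psi_0(x)=\psi(x)+\gamma x^2/2$ is concave and 2-Lipschitz, with $|\psi_0''|\le1$. Let $\varphi$ interpolate it linearly at the multiples of $2^{-p}$. Put $x=w(S)/W$, $h(S)=\psi_0(x)-\varphi(x)$ and $\kappa=\gamma/W^2$. Then $|h|\le4^{-p}$, and
$$\psi(x)=\varphi(x)+\Big[h-\kappa\tbinom{|S|}2\Big]+\Big[\kappa\tbinom{|S|}2-\tfrac\gamma2x^2\Big].$$
Up to an affine part, the first term is a nonnegative combination of $2^p$ truncations, so it has size $O(n2^p)$. The last term is quadratic, with mixed coefficients $\kappa(1-w_iw_j)\le0$.

To evaluate $h$ to $b$ bits, let $b'=b+6$. If $p\ge b'$, output zero. Otherwise, compute a multiple $\tilde x\in[0,1]$ of $2^{-b'}$ within $2^{1-b'}$ of $x$. Splitting its bits gives $\tilde x=x_0+\tau2^{-p}$, where $x_0$ is an interpolation point and $0\le\tau<1$. Evaluate
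$$\psi_0(\tilde x)-(1-\tau)\psi_0(x_0)-\tau\psi_0(x_0+2^{-p}),$$
with each value of $\psi_0$ accurate to $2^{1-b'}$. The last term is zero if $\tilde x=1$. As $\psi_0-\varphi$ is 4-Lipschitz, the result is within $12\cdot2^{-b'}$ of $h$. After rounding to a multiple of $2^{-b-1}$, it is within $2^{-b}$.

This circuit has $O(Z(b')+n(b'+\log n)+b'\log^2b')$ gates and depth at most $d_0+O(\log n)+3b/8$. Neither bound depends on $p$. Since $n\le W$, Lemma 3 applies to the middle term for some $p=O(d_0+\log(W/\gamma))$. □

**Theorem 2.** *If all weights lie in $[1,R]$, then $\operatorname{size}^\times_\epsilon\big(\sqrt{w(S)}\big)\le(nR)^{O(1)}\min\{L,2^n\}$.*

*Proof.* If $L>2^n$, we use the exact graph of [7, Lemma 5], which has $O(n2^n)$ edges. So let $L\le2^n$.

Define $\chi(u)=\sqrt u$ for $u\ge1$, and $\chi(u)=1+\frac12(u-1)-\frac18(u-1)^2$ for $u\le1$. Then
$$\sqrt{w(S)}=\chi(w(S))+\tfrac38\min\{|S|,1\}-\tfrac38.$$
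Let $W$ be the least power of two that is at least $nR$. The function $\psi(x)=\chi(Wx)/W^2$ satisfies the hypotheses of Lemma 6 with $\gamma=W^{-3/2}/4$. Indeed, the circuits of Section 1.3, on $b+O(\log W)$ bits, give $d_0=O(\log W)$ and $Z(b)\le W^{O(1)}b\log^{O(1)}(2b)$.

With $B=L+O(\log W)$, we obtain $\sqrt{w(S)}$ within $\epsilon/8$, using $(nR)^{O(1)}L\log^{O(1)}L$ edges. The logarithms are absorbed because $\log L\le n$. Finally, shift the approximation to be zero on the empty set, and divide it by $1-\epsilon/4$. This gives the relative error, because $\sqrt{w(S)}\ge1$ on all other sets. □

For an integer $r\ge2$, let $\mathcal F_r$ be the class of $\psi\in C^r[0,1]$ with $\psi''\le-1/4$ and $|\psi^{(j)}|\le1$ for $0\le j\le r$.

**Theorem 3.** *Fix $r\ge2$. If $\psi\in\mathcal F_r$ and all weights lie in $[1,R]$, then*
$$\operatorname{size}^+_\epsilon\big(\psi(w(S)/w(\mathcal V))\big)\le(nRL)^{O(1)}\epsilon^{-1/r}.$$

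*Proof.* For $r=2$, linear interpolation gives $O(n\epsilon^{-1/2})$ edges.

For $r\ge3$, we evaluate $\psi$ to $b$ bits by its Taylor polynomial of degree $r-1$ at the preceding multiple of $2^{-j}$, where $j=\lceil(b+1)/r\rceil$. The remainder is at most $2^{-b-1}$. Each bit of each rounded coefficient depends on only $j+1$ input bits. Its disjunctive normal form has $O(j2^j)$ gates and depth $j+O(\log j)$. Evaluating the polynomial adds depth $O(\log b)$. Since $1/r<0.35$, Lemma 6 applies with $d_0=O(1)$, $Z(b)=O(b^22^{b/r})$ and $B=\lceil L\rceil$. □

## 5 Lower bounds

We now show that no graph improves the rates in Theorems 2 and 3. The first bound uses only the fact that a cut value is a sum of capacities.

**Theorem 4.** *Let $M=\min\{L,2^n\}$. There are rational weights in $[1,2]$ such that*
$$\operatorname{size}^\times_\epsilon\big(\sqrt{w(S)}\big)\ge\frac{M}{40\log^3M}.$$
*In particular, an exact representation can require $2^n/(40n^3)$ edges.*

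*Proof.* Let $\tilde f$ be an approximation with $m$ edges. It is not constant, so $m\ge1$, which settles the case $L<20$. Otherwise, let $d\le n$ be the largest positive integer with $10d2^d\le L$. Put $K=2^d$ and $\alpha=K^{-10}$, so that $\epsilon\le\alpha^K$. Element $i\le d$ gets the weight $1+\alpha^{2^{i-1}}$, and all others get weight 1.

Let $a=\lceil d/2\rceil$. For $T\subseteq\{1,\dots,d\}$, define
$$F(T)=\Big(a+\sum_{i\in T}\alpha^{2^{i-1}}\Big)^{1/2}.$$
If $|T|=a$, then $F(T)=\sqrt{w(T)}$.

Write $F(T)=\sum_{A\subseteq T}\hat F(A)$. Each $\hat F(A)$ is an iterated difference of $\psi(u)=\sqrt u$. By the mean value theorem,
$$\hat F(A)=\psi^{(|A|)}(\zeta_A)\,\alpha^{e(A)},\qquad\zeta_A\in[a,a+1],\quad e(A)=\sum_{i\in A}2^{i-1}.$$
The exponents $e(A)$ are distinct and smaller than $K$. For $j\le d$ and $\zeta\in[a,a+1]$,

$$K^{-5}\le|\psi^{(j)}(\zeta)|=\sqrt\zeta\,\prod_{l=0}^{j-1}\frac{|l-1/2|}{\zeta}\le K^2.\tag{7}$$

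The upper bound holds because each fraction is at most 2. For the lower bound, use $|l-1/2|\ge(l+1)/4$ and $j!/\zeta^j\ge e^{-\zeta}\ge e^{-2d}$, and note that $4e^2<32$.

Now take coefficients $c_T\in\{-1,0,1\}$ on the sets of size $a$, not all zero. Then
$$\sum_Tc_TF(T)=\sum_Ac_A'\hat F(A),\qquad c_A'=\sum_{T\supseteq A}c_T.$$
The $c_A'$ are integers of absolute value at most $K$. They are not all zero, since $c_T'=c_T$ when $|T|=a$. Let $e_0$ be the least exponent with a nonzero coefficient. By (7),
$$\Big|\sum_Tc_TF(T)\Big|\ge K^{-5}\alpha^{e_0}-2K^3\alpha^{e_0+1}\ge\tfrac12K^{-5}\alpha^{K-1}>K^2\epsilon.$$
On the other hand, $\sum_{|T|=a}|\tilde f(T)-F(T)|\le K^2\epsilon$. Hence $\sum_Tc_T\tilde f(T)\ne0$.

It follows that the $\binom da$ numbers $\tilde f(T)$ have pairwise distinct subset sums. Each such sum combines the $m$ capacities and the additive constant with integer coefficients in $[0,K]$. Therefore $2^{\binom da}\le(K+1)^{m+1}$, and so
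$$2m\ge m+1\ge\frac{2^d}{(d+1)^2}.$$
If $d=n$, then $M=2^n$ and the claim follows. Otherwise, maximality gives $2^d>L/(20(d+1))$, while $d+1\le\log M$. The claim follows again. □

The second bound is a packing argument in the manner of Kolmogorov and Tikhomirov [11].

**Theorem 5.** *Fix $r\ge2$. If $\epsilon$ is small enough and $n\ge3\lceil L\rceil$, then there are weights in $[1,2]$ and a nondecreasing $\psi\in\mathcal F_r$ with*
$$\operatorname{size}^+_\epsilon\big(\psi(w(S)/w(\mathcal V))\big)=\Omega\big(\epsilon^{-1/r}/\log(n/\epsilon)\big).$$

*Proof.* Let $d=\lfloor n/3\rfloor$. Give element $i\le d$ the weight $1+2^{-i}$, and all others weight 1. Every multiple of $2^{-d}$ in $[d,2d]$ is a value of $w$: the first $d$ elements supply its fractional part, and the others complete its integer part. Also, $w(\mathcal V)\le6d$. So for a power of two $K\le2^d$, the points
$$u_j=\frac{d+jd/K}{w(\mathcal V)},\qquad j=1,\dots,K,$$
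are attained, and they are at least $1/(6K)$ apart.

Fix a smooth $\omega$ supported in $(-1/12,1/12)$, with $\omega(0)>0$ and $|\omega^{(j)}|\le1/4$ for $0\le j\le r$. Let $K$ be the largest power of two with $\omega(0)K^{-r}>4\epsilon$. Then $K=\Theta(\epsilon^{-1/r})$ and $K\le1/\epsilon\le2^d$. For $J\subseteq\{1,\dots,K\}$, define
$$\psi_J(x)=\tfrac34x-\tfrac14x^2+\sum_{j\in J}K^{-r}\omega\big(K(x-u_j)\big).$$
The bumps have disjoint supports, so every $\psi_J$ is nondecreasing and lies in $\mathcal F_r$. Any two of the $2^K$ resulting set functions differ by more than $4\epsilon$ on some set.

Suppose that each has an approximation $\tilde f$ with at most $m$ edges, where $1\le m\le K$. Pass to the residual graph, which has at most $2m$ edges and represents $\tilde f-\min\tilde f\in[0,4]$ with no constant. Capping its capacities at 4 does not change this function. Round the capacities and the number $\min\tilde f$ to multiples of $\epsilon/(2m+1)$.

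The result is described by $O(m\log(n/\epsilon))$ bits and is within $2\epsilon$ of its target. It therefore determines $J$, which forces $m\log(n/\epsilon)=\Omega(K)$. □

The same weights separate our graphs from piecewise linear approximation. For every $\psi\in\mathcal F_r$, the second difference at three consecutive points $u_j$ is at most $-1/(144K^2)$. Choose $K=\Theta(\epsilon^{-1/2})$ so that this is below $-4\epsilon$. Any piecewise linear approximation within $\epsilon$ then needs a breakpoint inside each such triple, and hence $\Omega(\epsilon^{-1/2})$ pieces.

This also holds for the square root with relative error $\epsilon$, because its values on $[d,2d]$ have order $\sqrt d$ and its second differences have order $\sqrt d/K^2$. For $n=3d$ and $\epsilon=2^{-d}$, the piecewise linear construction thus needs $\Omega(2^{n/6})$ auxiliary nodes, whereas Theorem 2 gives a graph with $n^{O(1)}$ edges.

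## References

[1] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2), 2001.

[2] A. R. Benson, J. Kleinberg, and N. Veldt. Augmented sparsifiers for generalized hypergraph cuts with applications to decomposable submodular function minimization. arXiv:2007.08075, 2020.

[3] S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[4] R. P. Brent. Fast multiple-precision evaluation of elementary functions. *J. ACM*, 23(2), 1976.

[5] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21, 1982.

[6] P. L. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming*, 28, 1984.

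[7] S. Jegelka, H. Lin, and J. Bilmes. On fast approximate submodular minimization. In *NIPS*, 2011. Extended version.

[8] Y. Kenneth and R. Krauthgamer. Cut sparsification and succinct representation of submodular hypergraphs. arXiv:2307.09110, 2023.

[9] A. Khan, P. Raghavendra, P. Tetali, and L. A. Végh. On mimicking networks representing minimum terminal cuts. arXiv:1207.6371, 2012.

[10] P. Kohli, L. Ladický, and P. Torr. Robust higher order potentials for enforcing label consistency. *Int. J. Computer Vision*, 82, 2009.

[11] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2), 1959.

[12] R. Krauthgamer and I. Rika. Mimicking networks and succinct representations of terminal cuts. arXiv:1207.6246, 2012.

[13] T. L. Magnanti and D. Stratila. Separable concave optimization approximately equals piecewise linear optimization. In *IPCO*, 2004. Full version, 2012.

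[14] A. Schönhage and V. Strassen. Schnelle Multiplikation großer Zahlen. *Computing*, 7, 1971.

[15] P. Stobbe and A. Krause. Efficient minimization of decomposable submodular functions. In *NIPS*, 2010.

[16] N. Veldt, A. R. Benson, and J. Kleinberg. Approximate decomposable submodular function minimization for cardinality-based components. In *NeurIPS*, 2021.

[17] I. Wegener. *The Complexity of Boolean Functions*. Wiley–Teubner, 1987.

[18] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[19] Y. Zhu and S. Segarra. Hypergraph cuts with edge-dependent vertex weights. arXiv:2201.06084, 2022.

[20] S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157(15), 2009.
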